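# A Short Proof of the No-Go Theorem for Translation Invariant Kernels

Claude

*Autonomous unpublished manuscript*

We consider two questions about functions of pixel data: (1) why exact invariance under shifts by a fraction of a pixel forces a function to depend only on the sum of the pixels, and (2) what happens when the boundary conditions are not cyclic. The first concerns the no-go theorem of Burges, which we prove using a geometric series and one triangular determinant. The proof works on an arbitrary open set, so it also covers functions with singularities, such as the locally invariant features that motivate the theorem. As a by-product we answer the second question, which Burges left open, for every linear boundary condition.

## 1 Overview

Burges (1999) builds a symmetry into a kernel method by making the kernel a function of invariant features. For vertical translations of an image with $n$ pixels, he finds $n-1$ independent features which are invariant to first order in the shift. His no-go theorem says that the only exactly invariant features are functions of the sum of the pixels. This is his Theorem 1.3, the one theorem of that paper which is proved there rather than quoted.

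The original proof inverts the shift matrix explicitly, extracts $n-1$ partial differential equations by an induction involving a binomial identity, checks that these equations are independent and that their operators commute, and then applies the integration theorem for complete systems. We know of no other published proof. We keep its opening idea, which is to differentiate along a shift and expand in the shift parameter with the *shifted* image held fixed. The explicit inverse, the induction, the commutators and the integration theorem all turn out to be unnecessary. The expansion we use instead is familiar from the rank test for controllability in linear systems theory (see Kailath, 1980).

Section 2 gives the definitions, Section 3 the proof, and Section 4 the extension to other boundary conditions. Section 5 compares the proof with an argument by averaging, which applies to functions without singularities.

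Vectors and matrices are set in bold, $\partial_i$ stands for $\partial/\partial x_i$, and equation numbers such as (1.65) refer to Burges's paper.

## 2 Shifts of Pixel Data

An image is a vector $\mathbf{x}=(x_0,\ldots,x_{n-1})\in\mathbf{R}^n$, and its *ink* is $\sum_i x_i$. Define the matrix $\mathbf{D}$ by

$$(\mathbf{D}\mathbf{x})_i = x_{i+1}-x_i,\qquad i=0,\ldots,n-1, \tag{1}$$

with the cyclic boundary condition $x_n\equiv x_0$. The *shift* of $\mathbf{x}$ by a fraction $\alpha$ of a pixel, Eq. (1.65), is

$$\mathbf{x}'=\mathbf{x}+\alpha\mathbf{D}\mathbf{x},\qquad \alpha\in[0,1]. \tag{2}$$

A real function $u$ is *globally invariant* if $u(\mathbf{x}')=u(\mathbf{x})$ whenever $\mathbf{x}'$ is a shift of $\mathbf{x}$ and both lie in its domain. It is *locally invariant* if it satisfies Eq. (1.66), that is, $\nabla u(\mathbf{x})\cdot\mathbf{D}\mathbf{x}=0$. Burges's theorem assumes both properties. We will only need the first, which implies the second on differentiating at $\alpha=0$.

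### 2.1 An Example with Four Pixels

Consider the argument of the logarithm in Eq. (1.75),

$$r(\mathbf{x})=\frac{x_0-x_1+x_2-x_3}{(x_0-x_2)^2+(x_1-x_3)^2}. \tag{3}$$

A shift multiplies the numerator by $1-2\alpha$ and the denominator by $1-2\alpha+2\alpha^2$. Thus $r$ is locally invariant, but not globally invariant. Note that $r$ is singular at every *uniform* image, meaning one whose pixels are all equal.

### 2.2 Smoothness and Domain

Apart from the ink, all the features in Burges's general solution, Eqs. (1.86)–(1.88), are singular at the uniform images. To rule out globally invariant combinations of these features, a proof must allow for singularities. We therefore assume only that $u$ is $C^1$ on some open set $\Omega\subseteq\mathbf{R}^n$. By a *slice* of a set we mean its subset of images with a given ink.

## 3 The No-Go Theorem

**Theorem 1**
*Let $\Omega\subseteq\mathbf{R}^n$ be open, and let $u\in C^1(\Omega)$ be globally invariant. Then $\partial_0u=\cdots=\partial_{n-1}u$ throughout $\Omega$. Hence*

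$$u(\mathbf{x})=F\Big(\sum_i x_i\Big),\qquad F\in C^1, \tag{4}$$

*on any open subset of $\Omega$ whose slices are connected.*

**Proof** Fix $\mathbf{y}\in\Omega$ and let $\mathbf{h}=\mathbf{D}^T\nabla u(\mathbf{y})$. Its components are $\partial_{i-1}u(\mathbf{y})-\partial_iu(\mathbf{y})$, with indices modulo $n$, so we must show that $\mathbf{h}=0$.

For all small $\alpha>0$, the image $\mathbf{y}$ is the shift by $\alpha$ of the nearby image

$$\mathbf{x}=\mathbf{y}-\alpha\mathbf{D}\mathbf{y}+\alpha^2\mathbf{D}^2\mathbf{y}-\cdots .$$

The segment $\mathbf{x}+t\mathbf{D}\mathbf{x}$, $0\le t\le\alpha$, which joins $\mathbf{x}$ to $\mathbf{y}$, then lies in $\Omega$, and $u$ is constant along it. Differentiating at $t=\alpha$ gives

$$0=\nabla u(\mathbf{y})\cdot\mathbf{D}\mathbf{x}=\mathbf{h}\cdot\mathbf{x}=\sum_{k\ge0}(-\alpha)^k\,\mathbf{h}\cdot\mathbf{D}^k\mathbf{y}. \tag{5}$$

Every coefficient of this power series in $\alpha$ must vanish. Thus $\mathbf{h}=0$ whenever

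$$\det(\mathbf{y},\mathbf{D}\mathbf{y},\ldots,\mathbf{D}^{n-1}\mathbf{y})\neq0. \tag{6}$$

This determinant is a polynomial in $\mathbf{y}\in\mathbf{R}^n$. It equals $\pm1$ at $\mathbf{y}=(0,\ldots,0,1)$, because there, by (1), the first nonzero entry of $\mathbf{D}^k\mathbf{y}$ is a 1 in position $n-1-k$. A nonzero polynomial cannot vanish on a ball, so (6) holds on a dense set. By continuity, $\mathbf{h}=0$ for every $\mathbf{y}\in\Omega$.

The gradient of $u$ is therefore normal to the slices, so $u$ is constant on any connected slice. This defines $F$. It is $C^1$ because $F(t+\sum_iy_i)=u(y_0,\ldots,y_{n-2},y_{n-1}+t)$ for small $|t|$. ■

In particular, (4) holds near every point of $\Omega$, and it holds with a single $F$ if $\Omega$ is $\mathbf{R}^n$ or any other convex open set. The Appendix checks that a single $F$ also serves on the domain of Burges's general solution, and that some condition on the domain is needed for this to be so.

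## 4 Other Boundary Conditions

In his Section 1.15, Burges asks whether the theorem survives a change of boundary conditions. Suppose that the pixel entering the image is given by an arbitrary linear rule,

$$x_n\equiv c_0x_0+\cdots+c_{n-1}x_{n-1}, \tag{7}$$

and use this value in (1) and (2). Define $\mathbf{w}$ by $w_j=c_0+\cdots+c_j$.

**Proposition 1**
*Let $u\in C^1(\Omega)$ be globally invariant under the rule (7). Then on each convex open subset of $\Omega$, $u$ is constant if $\sum_jc_j\neq1$, and has the form $F(\mathbf{w}\cdot\mathbf{x})$, $F\in C^1$, if $\sum_jc_j=1$. In the latter case $\mathbf{w}\cdot\mathbf{x}$ is itself globally invariant.*

**Proof** Eq. (5) holds for any matrix $\mathbf{D}$, and the evaluation of the determinant used (1) only for $i\le n-2$. So we again have $\mathbf{D}^T\mathbf{g}=0$, where $\mathbf{g}=\nabla u$. In components this now reads

$$g_j=g_{j-1}+c_jg_{n-1},\qquad j=0,\ldots,n-1,\qquad g_{-1}\equiv0,$$

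which is equivalent to $\mathbf{g}=g_{n-1}\mathbf{w}$. If $w_{n-1}\neq1$, the last component gives $g_{n-1}=0$, so $\nabla u=0$. If $w_{n-1}=1$, the last paragraph of the proof of Theorem 1 applies with $\mathbf{w}\cdot\mathbf{x}$ in place of the ink. In that case we also have $\mathbf{D}^T\mathbf{w}=0$, so $\mathbf{w}\cdot\mathbf{x}'=\mathbf{w}\cdot\mathbf{x}$. ■

Thus at most one independent invariant survives, although it need not be the ink. The common rules give the following.

| Boundary rule | $x_n$ | Globally invariant functions |
|---|---|---|
| Cyclic | $x_0$ | $F(\sum_ix_i)$ |
| Blank border | $0$ | constants |
| Repeated edge | $x_{n-1}$ | $F(x_{n-1})$ |
| Reflection | $x_{n-2}$ | $F(x_{n-2}+x_{n-1})$ |
| Linear extrapolation | $2x_{n-1}-x_{n-2}$ | $F(x_{n-1}-x_{n-2})$ |

## 5 The Method of Repeated Averaging

We return to the cyclic case. A shift by half a pixel replaces each value by its average with the next one, just as in forming the midpoint polygon of a given polygon. Darboux (1878) showed, using finite Fourier series, that iterated midpoint polygons converge to their common centroid (see also Schoenberg, 1950, and the history in Hintikka and Sun, 2016). If $u$ is continuous on all of $\mathbf{R}^n$, the no-go theorem follows from this convergence.

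In that special case one can dispense with the convergence theorem too, by taking a point of least norm. We borrow this device from classical proofs of the mean ergodic theorem (compare Birkhoff, 1939).

**Proposition 2**
*Let $u$ be continuous on $\mathbf{R}^n$, or on $[0,1]^n$, and unchanged by the shift with $\alpha=1/2$. Then $u(\mathbf{x})=u(s/n,\ldots,s/n)$, where $s=\sum_ix_i$.*

**Proof** The images with the same ink and the same value of $u$ as $\mathbf{x}$ form a nonempty closed set. Let $\mathbf{y}$ be one of least Euclidean norm. Its half-pixel shift $\mathbf{y}'$ lies in the same set, and the parallelogram law gives $\|\mathbf{y}'\|^2=\|\mathbf{y}\|^2-\frac14\|\mathbf{D}\mathbf{y}\|^2$. Hence $\mathbf{D}\mathbf{y}=0$, that is, $\mathbf{y}=(s/n,\ldots,s/n)$. ■

For $\Omega=\mathbf{R}^n$ this is a second complete proof of Theorem 1, since $F(s)=u(s/n,\ldots,s/n)$ is as smooth as $u$.

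However, averaging does not suffice once singularities are allowed. For four pixels, let $\theta$ be the polar angle of the point $(x_0-x_2,\;x_1-x_3)$. A half-pixel shift changes $\theta$ by $-\pi/4$. Thus $\cos8\theta$ is smooth and bounded on the domain of (3), and is unchanged by averaging, yet it is not even locally a function of the ink. The proof in Section 3 handles such domains because it uses a whole interval of shifts and never leaves a small ball.

## 6 Discussion

Eq. (5) shows how local and global invariance differ. Its constant term is the condition of local invariance, which places one linear constraint on $\mathbf{h}$. Global invariance makes the higher terms vanish as well, and at a generic image the first $n$ terms already force $\mathbf{h}=0$. The only property of the shift needed for this is that a single bright pixel spreads by one position with each application of $\mathbf{D}$. The boundary condition does not affect that property, and only decides which linear feature, if any, remains invariant.

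## 7 Appendix

We give two remarks on domains. Neither is used in the proofs above.

*The domain of the general solution.* Write $\hat x_k=\sum_je^{2\pi\sqrt{-1}\,jk/n}x_j$. Linear coordinates on $\mathbf{R}^n$ are given by the ink, the complex numbers $\hat x_k$ with $0<k<n/2$, and, for even $n$, the real number $T=\hat x_{n/2}$. The features (1.87) and (1.88) are built from $\ln|\hat x_k|$, $\arg\hat x_k$ and $\ln T$. They are defined when each $\hat x_k$ lies in a plane cut along a ray from the origin, and $T>0$. Every slice of this domain is a product of connected sets, so Theorem 1 gives a single $F$. The same is true if only the origin is removed from each plane.

If both signs of $T$ are admitted, Theorem 1 gives functions $F_+$ and $F_-$ on the two halves of the domain. The shift with $\alpha=1$ preserves the ink, rotates each $\hat x_k$, and reverses the sign of $T$. For any given ink we can choose an image which avoids the cuts both before and after this shift. Hence $F_+=F_-$.

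*Arbitrary open sets.* Let $n\ge3$ and $\mathbf{v}=(1,-1,0,\ldots,0)$. Shifts are linear maps which do not increase norms, and the shifts of $\mathbf{v}$ form a compact segment which misses the origin. So if $\Omega$ consists of two sufficiently small balls, centered at $0$ and $\mathbf{v}$, no shift takes a point of either ball into the other. The function equal to 0 on one ball and 1 on the other is then globally invariant, although both centers have zero ink. On an arbitrary open set, therefore, (4) can only be asserted locally.
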